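# Which Potentials Pay for Sorting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liquid resource types can place value-dependent potential on the pairs, triples, and longer tuples of a list. Potential on the out-of-order pairs pays for insertion sort. This article determines which other annotations pay for the comparisons of *some* sorting algorithm, given a constant amount of extra potential per element. If every permutation is realized by a list whose tuples carry no potential, the annotation cannot pay. Otherwise, lists of length $n$ with potential $m$ can be sorted with $n\log_2(1+m/n)+O(n)$ comparisons, in time of the same order. For annotations that only compare their arguments, we find the optimal number of comparisons up to an additive $O(n)$, except when a monotone pattern of length $j$ is charged and $m$ is within a polylogarithmic factor of $n^j$. One deterministic algorithm attains this optimum knowing only the maximal arity $k$. Finally, whenever such an annotation pays for sorting, $k$ times the annotation pays for the comparisons of a sorting program that is typable in the unmodified core calculus.

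## 1 Introduction

A resource-annotated type can be read in two ways. Next to a program, it is a claim to be checked. On its own, it is a programming task: meet this specification on this budget. Whoever writes a budget before writing the code, or hands it to a synthesizer, needs to know whether the task can be done.

**Dependent potentials.** The liquid resource types (LRT) of Knoth, Wang, Reynolds, Hoffmann, and Polikarpova [13] offer an unusually large supply of budgets. An annotation $\theta=(\theta_1,\dots,\theta_k)$ with $\theta_j:\mathbb N^j\to\mathbb N$ gives the list $\ell=[a_1,\dots,a_n]$ the potential

$$\sum_i\theta_1(a_i)+\Psi_\theta(\ell),\qquad\text{where}\qquad \Psi_\theta(\ell)=\sum_{j=2}^k\ \sum_{i_1<\dots<i_j}\theta_j(a_{i_1},\dots,a_{i_j}).$$

Their running example verifies insertion sort against $\theta_1=1$ and $\theta_2(x,y)=\mathsf{ite}(x>y,1,0)$. That annotation was chosen to fit the algorithm. We start from the annotation instead. *Which dependent annotations pay for sorting, and what is the least that sorting can cost on a list of given potential?*

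**Challenge: sparse and interacting charges.** An annotation may charge only those 10-tuples that appear in one particular order. Paying with it requires, at the least, linear-time sorting of lists that avoid a pattern, which Opler achieved in 2024 [16]. An annotation may also charge several patterns at once. Their joint effect can be far stronger than that of any one of them, so the known enumeration for a single pattern [5] does not give the answer.

**Contributions.** We measure cost in comparisons. An annotation is *order-invariant* if it depends only on the outcomes of comparisons between its arguments.

1. A *dichotomy for all annotations* (Theorem 1). An annotation pays for sorting unless every permutation is realized by a list with $\Psi_\theta=0$. For $m$ occurrences of one pattern of length $j$, our algorithm makes $\frac{n}{j-1}\log_2(1+m/n)+O(n)$ comparisons, which is optimal. This contains the bounds of Elmasry and Fredman for inversions [3] and of Opler for a fixed avoided pattern.
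2. The *optimal cost for order-invariant annotations*, up to $O(n)$, outside the polylogarithmic windows described in the abstract (Theorem 2 and Corollary 3). Under the same restriction, we count the permutations that obey simultaneous bounds on several patterns, up to a factor $2^{O(n)}$.
3. A *typable sorting program* for every order-invariant annotation that pays for sorting, after the annotation is multiplied by $k$ and given a large enough linear term (Theorem 4).

The algorithm in items 1 and 2 runs in time proportional to its comparison bound. For the program in item 3 we bound comparisons only.

## 2 Overview

We first express annotations in terms of permutation patterns. We then state the answer and outline its proof.

### 2.1 Background: Annotations and Patterns

Logarithms are binary, and $\log^+x=\log\max(1,x)$. A *comparison sort* is a deterministic algorithm that sorts every list and learns about the elements only through tests $a_i>a_{i'}$. Time is measured on a RAM with $O(\log n)$-bit words. An annotation $\theta$ *pays for sorting* if, for some constant $C$, some comparison sort makes at most $Cn+\Psi_\theta(\ell)$ comparisons on every list $\ell$ of every length $n$.

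A *pattern* is a permutation $\pi$ of length $|\pi|$. An *occurrence* of $\pi$ is a subsequence of distinct values in the same relative order as $\pi$. We write $\#\pi(\ell)$ for the number of occurrences. The patterns $12\cdots j$ and $j\cdots21$ are *monotone*.

An order-invariant $\theta$ gives all occurrences of $\pi$ the same weight $\theta(\pi)$. Let $\Pi(\theta)$ be the set of patterns of lengths $2,\dots,k$ that have positive weight. Then

$$\Psi_\theta(\ell)\ \ge\sum_{\pi\in\Pi(\theta)}\theta(\pi)\,\#\pi(\ell),\tag{1}$$

with equality when the elements of $\ell$ are distinct.

### 2.2 Our Contribution: Two Extremal Families

**Blind annotations.** Call $\theta$ *blind* if every permutation is the pattern of some list of distinct numbers with $\Psi_\theta=0$. For example, $\mathsf{ite}(x>2y,1,0)$ is blind, because it vanishes on $\{n+1,\dots,2n\}$. The annotation $\mathsf{ite}(x>y+100,1,0)$ is not blind, because it charges every strictly decreasing list of length 102. An order-invariant $\theta$ is blind exactly when $\Pi(\theta)$ is empty. Blindness turns out to be the only obstacle to paying for sorting.

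**Blocks.** Cut the positions into blocks of length $b$ and permute each block arbitrarily. Place every block above its predecessor (direction $\oplus$), or place every block below its predecessor (direction $\ominus$). Either family takes about $n\log b$ comparisons to sort.

Let $r_\oplus(\pi)$ be the largest number of consecutive parts into which $\pi$ can be cut so that each part lies above the previous one. Define $r_\ominus(\pi)$ likewise, with "below". In the family with direction $d$, the pattern $\pi$ occurs $O(n^{r_d(\pi)}b^{|\pi|-r_d(\pi)})$ times.

Given a set $\Pi$ of patterns and budgets $m_\pi\ge0$, let $b^*$ be the largest real $b\in[1,n]$ such that

$$\text{for some }d\in\{\oplus,\ominus\},\qquad n^{r_d(\pi)}\,b^{|\pi|-r_d(\pi)}\le m_\pi\quad\text{for all }\pi\in\Pi.\tag{2}$$

Put $b^*=1$ if there is no such $b$. Outside the exceptional windows, we show that the optimal cost is $n\log b^*+O(n)$. Thus one of the two block families is a hardest input, whichever patterns are charged.

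**Example: peaks.** Let $\theta_3(x,y,z)=\mathsf{ite}(y>x\wedge y>z,1,0)$, so that $\Pi(\theta)=\{132,231\}$. Since $r_\oplus(132)=r_\ominus(231)=2$, both directions require $n^2b\le m$. Lists with $O(n^2)$ peaks can therefore be sorted in linear time. If only one of the two patterns is charged, the same budget admits inputs that need $\frac12n\log n-O(n)$ comparisons.

**Proof outline.** We assign to a list a *grain*, which plays the role of the block length. Informally, a list has grain $b$ if random samples at rates well below $1/b$ are close to avoiding a fixed pattern. Section 3.2 shows that a small potential forces a small grain. Section 3.3 sorts lists of unknown grain $b$ with $n\log b+O(n)$ comparisons.

## 3 Technical Details

### 3.1 Setting the Stage: Grids and Grain

View a list as the set of points $(i,\text{rank of }a_i)$, where equal values are ranked by position. One comparison decides the vertical order of two points.

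Fix $K\ge2$. A *$K$-grid* is a set of $K^2$ points that can be cut into $K$ rows and $K$ columns with one point in each cell. For a point set $X$, let $\nu(X)$ be the largest number of pairwise disjoint $K$-grids in $X$. For an integer $t\ge1$, let $X_t$ retain each point independently with probability $1/t$, and put

$$h_X(t)=t\cdot\mathbb E\,\nu(X_t).$$

Clearly $h_X(t)\le|X|$. Moreover, $h_X(t)\ge\sum_Yh_Y(t)$ for any family of disjoint subsets $Y\subseteq X$.

**Definition (Grain).** A list $\ell$ of length $n$ *has grain* $b\ge1$ if

$$h_\ell(t)\le n\,(b/t)^{1/K}+n/\log^3n\qquad\text{for all integers }t\ge1.$$

The inequality is automatic for $t\le b$. Every list has grain $n$: each grid contains a pair of points, so $h_\ell(t)\le n^2/t$.

Implicit constants depend only on $K$ unless we say otherwise. We assume throughout that $n$ is large in terms of $K$. Shorter lists are handled by merge sort and absorbed in the $O(n)$ terms.

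We use the theorem of Marcus and Tardos [15] in the following form. *There is a constant $c_K$ such that a point set without a $K$-grid, cut into $R$ rows and $V$ columns, has at most $c_K(R+V)$ nonempty cells.* This is their bound for 0–1 matrices that avoid a fixed permutation matrix, applied to a permutation that forms a $K$-grid.

**Lemma 1 (Cells).** *There is an integer $c=c(K)\ge1$ with the following property. If $X$ is cut into $R$ rows and $V$ columns with $N$ nonempty cells, then for all integers $\alpha,\beta\ge1$,*

$$N\le c\,\bigl(\beta R+\alpha V+h_X(\alpha\beta)\bigr).$$

*Proof.* If $\alpha>R$ or $\beta>V$, use $N\le RV$. Otherwise, merge consecutive rows in groups of $\alpha$ and consecutive columns in groups of $\beta$. This leaves at most $2R/\alpha$ rows and $2V/\beta$ columns.

Let $t=\alpha\beta$. A merged cell made from $u\le t$ nonempty cells meets $X_t$ with probability at least $1-(1-1/t)^u\ge u/(2t)$. So $X_t$ meets at least $N/(2t)$ merged cells in expectation.

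Deleting a largest family of disjoint grids from $X_t$ removes $K^2\nu(X_t)$ points and leaves no grid. Hence

$$N/(2t)\le K^2h_X(t)/t+2c_K(R/\alpha+V/\beta).$$

Multiplying by $2t$ gives the claim. ∎

### 3.2 Potentials of Grids and Blocks

**Lemma 2 (Ties).** *A $3k$-grid contains, for every pattern of length at most $k$, an occurrence whose values are strictly smaller than the value of any point above the grid.*

*Proof.* Two consecutive rows contain a point of the upper row to the left of a point of the lower row. These two points have different values, because ties are ranked by position. Any two points separated by two full rows therefore have different values. For a pattern $\rho$, take the point in column $i$ and row $3\rho(i)-2$ for each $i\le|\rho|$. ∎

The next lemma is the reason that only two families matter. Put $q=(k-1)^2+1$.

**Lemma 3 (Two directions).** *Let $K\ge3kq$. For every list $\ell$ there is a direction $d$ such that every pattern $\pi$ of length at most $k$ satisfies*

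$$\#\pi(\ell)\ge\tfrac12\bigl(\nu(\ell)/q\bigr)^{r_d(\pi)}.$$

*Proof.* Fix $\nu=\nu(\ell)$ disjoint grids. The case $\nu=0$ is trivial, and Lemma 2 covers $1\le\nu<q$. Assume $\nu\ge q$, and consider any $q$ of the grids. They may be interleaved, so we first separate them.

In each grid, form $q$ successive *bands* of $3k$ columns. Identify a band with the interval of positions that it spans. For $i=1,\dots,q$, choose among the grids not yet chosen the one whose $i$-th band ends first, and assign it that band. The band assigned at step $i+1$ starts after the $i$-th band of its own grid ends. By the choice made at step $i$, it starts after the band assigned at step $i$ ends. So the assigned bands are disjoint. Assign disjoint bands of rows in the same way.

The two bands assigned to a grid cut out a $3k$-grid. These $q$ subgrids lie in boxes whose projections are disjoint on both axes. By the Erdős–Szekeres theorem [4], some $k$ of the boxes form an increasing chain ($\oplus$) or a decreasing chain ($\ominus$).

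Choose a direction $d$ that arises for at least half of the $\binom\nu q$ subfamilies, and let $r=r_d(\pi)$. For each such subfamily, Lemma 2 places the $r$ parts of $\pi$ in $r$ boxes of the chain, giving an occurrence of $\pi$. The occurrence determines the $r$ grids that it meets, so it comes from at most $\binom{\nu-r}{q-r}$ subfamilies. Therefore

$$\#\pi(\ell)\ge\frac12\binom\nu q\Big/\binom{\nu-r}{q-r}=\frac12\binom\nu r\Big/\binom qr\ge\frac12(\nu/q)^r.\qquad∎$$

**Lemma 4 (Sampling).** *Let $K\ge3kq$. Let $\pi_\oplus,\pi_\ominus$ be patterns of length at most $k$, and write $r_d=r_d(\pi_d)$. Then*

$$h_\ell(t)\le2q\sum_{d\in\{\oplus,\ominus\}}\Bigl(\#\pi_d(\ell)\big/t^{|\pi_d|-r_d}\Bigr)^{1/r_d}.$$

*Proof.* Lemma 3 assigns a direction to each outcome of the sample $\ell_t$. Let $\nu_d$ equal $\nu(\ell_t)$ when that direction is $d$, and $0$ otherwise. An occurrence of $\pi_d$ survives sampling with probability $t^{-|\pi_d|}$. By Jensen's inequality,

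$$(\mathbb E\,\nu_d/q)^{r_d}\le\mathbb E\bigl[(\nu_d/q)^{r_d}\bigr]\le2\,\#\pi_d(\ell)\,t^{-|\pi_d|}.$$

Substitute this in $h_\ell(t)=t\,(\mathbb E\,\nu_\oplus+\mathbb E\,\nu_\ominus)$. ∎

**Lemma 5 (Blocks).** *For a direction $d$ and an integer $1\le b\le n$, there are at least $(b/e^2)^n$ permutations of length $n$ in which every pattern $\pi$ of length at most $k$ occurs at most $(2k)^kn^{r_d(\pi)}b^{|\pi|-r_d(\pi)}$ times.*

*Proof.* Take the block family of Section 2.2, with a last block of length $s=n\bmod b$. It has at least $(b/e)^{n-s}(s/e)^s$ members. This is at least $(b/e^2)^n$, because $(s/b)^s\ge e^{-b}$. An occurrence of $\pi$ meets at most $r=r_d(\pi)$ blocks, so there are at most $\lceil n/b\rceil^r(rb)^{|\pi|}$ occurrences. ∎

### 3.3 Sorting Lists of Unknown Grain

Like Opler [16], we sort very short blocks by a precomputed decision tree and then perform a constant number of multiway merges. The decision tree comes from a weighted form of Fredman's insertion sort [6]. Write $S_n$ for the set of permutations of length $n$.

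**Lemma 6 (Weighted insertion).** *Let $P$ give positive rational weights, of total at most 1, to $S_n$. For $\tau\in S_i$, let $P(\tau)$ be the total weight of the permutations whose first $i$ entries have pattern $\tau$. There is an insertion sort that sorts a prefix with pattern $\tau$ using at most $\log(1/P(\tau))+2i$ comparisons. Its $i$-th insertion uses fewer than $i$ comparisons.*

*Proof.* The $i$ gaps of a sorted prefix with pattern $\tau'\in S_{i-1}$ correspond to the extensions $\tau\in S_i$ of $\tau'$. Their weights sum to $P(\tau')$. The construction of Gilbert and Moore [7] gives a binary search tree on these $i$ gaps in which the gap $\tau$ has depth at most $\log(P(\tau')/P(\tau))+2$. Summing over the insertions, these bounds telescope. ∎

**Lemma 7 (Short blocks).** *Let $w=2^H$ with $2\le w\le n$. In time $2^{O(w\log w)}$ one can build a decision tree that sorts lists of length $w$ and has the following property. If $\ell$ has length $n$ and grain $b$, the tree sorts the $\lfloor n/w\rfloor$ consecutive full blocks of $\ell$ with $n\log\min(b,w)+O(n)$ comparisons in total.*

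*Proof.* For $\sigma\in S_w$, let $N_i(\sigma)$ be the number of nonempty cells when its diagram is cut into squares of side $2^i$. For each $0\le u\le H$, encode $\sigma$ as follows.

- For $i=H,\dots,u+1$, say which quadrants of each nonempty cell of side $2^i$ are nonempty.
- Give in unary the number of points in each nonempty cell of side $2^u$.
- Give the two coordinates of each point within its cell.

This is a prefix code of length $L_u(\sigma)=4\sum_{u<i\le H}N_i(\sigma)+w+2uw$. By Kraft's inequality, Lemma 6 applies to

$$P(\sigma)=\frac1{H+2}\Bigl(\frac1{w!}+\sum_{u=0}^H2^{-L_u(\sigma)}\Bigr).$$

The resulting tree can be built by enumerating $S_w$. It sorts $\sigma$ with at most $\min(w\log w,\ \min_uL_u(\sigma))+O(w)$ comparisons. This settles the case $b>w$.

If $b\le w$, take $u=\lceil\frac12\log b\rceil$. For $i>u$, apply Lemma 1 to each block with $\alpha=\beta=\lceil b^{1/4}2^{i/2}\rceil$. The sum of $N_i$ over the blocks is at most

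$$c\bigl(2\alpha n/2^i+h_\ell(\alpha^2)\bigr)=O\bigl(n(b/4^i)^{1/(2K)}+n/\log^3n\bigr).$$

Since $4^u\ge b$, these bounds sum to $O(n)$ over $u<i\le H$. So the sum of $L_u$ over the blocks is at most $n\log b+O(n)$. ∎

For merging we have two tools. A tournament tree has the right leading constant but does not adapt to the input. A finger search tree adapts but loses a constant factor. We place tournaments below a finger tree and move the boundary between them while the output is being produced.

We use level-linked $(2,4)$-trees [10]. Such a tree is built from a sorted list in linear time. For an absolute constant $\gamma$, a search from the front that ends at position $p$ takes at most $\gamma(1+\log p)$ steps, including its comparisons. Insertion at a known position and deletion take constant amortized time.

**Lemma 8 (Adaptive merge).** *Let $2\le w\le W<2n$ be powers of two with $w\ge\log^2W$. Let $\ell$ have length $n$ and grain $b$. Cut it into segments of $W$ positions and runs of $w$ positions, where the last of each may be shorter. Given the sorted runs, and without knowing $b$, one can sort all segments with*

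$$n\min\bigl(\log(W/w),\ \log^+(b/w)\bigr)+O(n)$$

*comparisons, in time of the same order.*

*Proof.* Write $w=2^{j_0}$ and $W=2^H$. Put $s=\lceil W/H\rceil$ and $A=\gamma(1+\log(4c))$. For $j_0\le j\le H$, a *$j$-column* is one of the $W/2^j$ aligned intervals of $2^j$ positions in a segment. There are at most $3n/W$ segments.

**The procedure.** Each segment is output in increasing order, in *phases*. Each phase has a level $j$, initially $j_0$. At the start of a phase, build for each $j$-column a tournament over the least remaining elements of its runs. Sort the winners and store them in a finger tree.

A step outputs the first element $x$ of the finger tree and replays the tournament of its column, with at most $j-j_0$ comparisons. If there is a new winner, the step inserts it by searching from the front. Let $z(x)$ be the number of search steps. The *excess* of this step is $\max(0,z(x)-A)$.

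A phase ends as soon as the segment is exhausted or one of the following happens.

- Its total excess reaches $s$. It is then an *up-phase*, and the next level is $j+1$.
- It has output $s$ elements, with total excess below $s$. It is then a *down-phase*, and the next level is $\max(j_0,j-1)$.

At level $H$ there is one column and no excess, so the level never exceeds $H$.

**All work except replays is linear.** A segment has at most $H$ down-phases, and hence at most $2H$ up-phases. Starting a phase takes $O(HW/w)$ time, which sums to $O(H^2W/w)=O(W)$. The excess of a phase is at most $s+O(H)$, so all searches take $O(W+H(s+H))=O(W)$ steps. Over all segments, this work is $O(n)$.

Let $n_j$ be the number of elements output at level $j$, over all segments. The replays cost at most $\sum_j(j-j_0)n_j\le n\log(W/w)$ comparisons. It remains to bound this sum in terms of $b$.

**High levels require excess.** Let $x'$ be the next larger element in the $j$-column of $x$. Let $p_j(x)$ be the number of $j$-columns of the segment that have an element in $(x,x']$. Put $p_j(x)=1$ if $x'$ does not exist. This number depends only on the input. If $x$ is output at level $j$, then $x'$ is inserted at position $p_j(x)$. The total excess at level $j$, over all segments, is therefore at most

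$$E_j=\gamma\sum_x\log^+\bigl(p_j(x)/(4c)\bigr).$$

So the number $U_j$ of up-phases at level $j$ is at most $E_j/s$.

A phase at level $j>j_0$ follows either an up-phase at level $j-1$ or a down-phase at level $j+1$. There are at most $U_j$ down-phases at level $j+1$, since each undoes an earlier rise from $j$. Every phase outputs at most $s$ elements, so

$$n_j\le s(U_{j-1}+U_j)\le E_{j-1}+E_j.\tag{3}$$

**There is little excess above level $\log b$.** Fix $j$ with $2^j\ge b$ and an integer $u\ge0$. Let $D=4c\cdot2^u$. We count the elements with $p_j(x)>D$.

Take a segment that contains such an element. Scan it in increasing order of rank, closing a row as soon as the row meets $D$ of the $j$-columns. Suppose that this gives $R$ rows and $N$ nonempty cells. Then $N\ge D$ and $N\ge(R-1)D$, so $R\le2N/D$.

If $p_j(x)>D$, then $x$ and $x'$ lie in different rows, and $x$ is the largest element of its cell. There are thus at most $N$ such elements. Apply Lemma 1 with $\beta=2^u$. Since $c\beta R\le N/2$, we obtain

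$$N\le2c\bigl(\alpha W/2^j+h_{\text{segment}}(\alpha2^u)\bigr).$$

Choose $\alpha=\lceil\sqrt{b\,2^{j-u}}\,\rceil$, and put $\varepsilon=b/2^{j+u}\le1$. Then $\alpha/2^j\le\sqrt\varepsilon+2^{-j}$ and $b/(\alpha2^u)\le\sqrt\varepsilon$. Summing over the segments and using the grain gives

$$|\{x:p_j(x)>4c\cdot2^u\}|=O\bigl(n\varepsilon^{1/(2K)}+n/2^j+n/\log^3n\bigr).$$

The quantity $\log^+(p_j(x)/(4c))$ is at most the number of $u\ge0$ for which $x$ belongs to this set. The set is empty for $u\ge H$, and $H\le1+\log n$. Hence

$$E_j=O\bigl(n(b/2^j)^{1/(2K)}+nH/2^j+n/\log^2n\bigr).\tag{4}$$

Finally, let $j^*=\max(j_0,\lceil\log b\rceil)$. By (3) and (4),

$$\sum_{j^*<j\le H}(j-j^*)\,n_j=O\bigl(n+nH/w+nH^2/\log^2n\bigr)=O(n).$$

The replays therefore cost at most $n(j^*-j_0)+O(n)\le n\log^+(b/w)+O(n)$ comparisons. ∎

**Lemma 9 (Sorting by grain).** *There is a comparison sort $\mathsf{Sort}_K$ that sorts every list of length $n$ and grain $b$ with at most $n\log b+O(n)$ comparisons, in time $O(n+n\log b)$.*

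*Proof.* Let $W_3=2^{\lceil\log n\rceil}$. For $i=2,1$, let $W_i$ be the least power of two that is at least $\log^2W_{i+1}$. Since $W_1=O((\log\log n)^2)$, the tree of Lemma 7 for length $W_1$ is built in $o(n)$ time.

Sort the full blocks of length $W_1$ with this tree, and any remaining block with merge sort. Then apply Lemma 8 with $(w,W)=(W_1,W_2)$, and again with $(w,W)=(W_2,W_3)$. The three leading terms add up to $n\log\min(b,W_3)$. ∎

### 3.4 The Price of Sorting

We can now answer both parts of the question.

**Theorem 1 (Dichotomy).** *An annotation $\theta$ pays for sorting if and only if it is not blind. More precisely:*

1. *If $\theta$ is blind, every comparison sort makes at least $\log n!$ comparisons on some list of length $n$ with $\Psi_\theta=0$.*
2. *Otherwise, let $j\ge2$ be least such that $\theta_j$ is not identically zero. For some $K$ depending on $\theta$, $\mathsf{Sort}_K$ sorts every list $\ell$ of length $n$ with at most*
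$$\frac n{j-1}\log\Bigl(1+\frac{\Psi_\theta(\ell)}n\Bigr)+O(n)$$
*comparisons, in time of the same order.*

*Proof.* For (1), lists of distinct numbers with different patterns reach different leaves of the decision tree.

For (2), choose a permutation $\rho$ such that every list of distinct numbers with pattern $\rho$ has $\Psi_\theta>0$. Let $K=3|\rho|$. By Lemma 2, every $K$-grid contains an occurrence of $\rho$. It therefore contains a tuple of length at least $j$ that carries positive potential.

The list has at most $m=\Psi_\theta(\ell)$ such tuples, and each survives in $\ell_t$ with probability at most $t^{-j}$. Thus $h_\ell(t)\le m/t^{j-1}$. Put $b=(1+m/n)^{1/(j-1)}$. For $t\ge b$ we have $h_\ell(t)\le n(b/t)^{j-1}\le n(b/t)^{1/K}$. So $\ell$ has grain $b$, and Lemma 9 applies. Since $\log(1+x)\le1+x$, the annotation pays for sorting. ∎

When $\Psi_\theta$ counts the occurrences of a single pattern $\pi$ of length $j$, part (2) is optimal up to $O(n)$ for every budget $m\le n^j$. Indeed, comparing the first and last entries of $\pi$ shows that $r_d(\pi)=1$ for some $d$. Lemma 5 then applies with $b=\lfloor(m/n)^{1/(j-1)}/(2j)^j\rfloor$, unless $b=0$ and the upper bound is already $O(n)$. This is the lower-bound construction of [5].

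**Theorem 2 (Simultaneous budgets).** *Let $k\ge2$ and $K=3k((k-1)^2+1)$. Let $\Pi$ be a set of patterns of lengths $2,\dots,k$, with budgets $m_\pi\ge0$. Assume that every monotone $\pi\in\Pi$ satisfies*

$$m_\pi\le(n/\log^4n)^{|\pi|}\qquad\text{or}\qquad m_\pi\ge n^{|\pi|}.$$

*Define $b^*$ by (2). The following hold with constants that depend only on $k$.*

1. *$\mathsf{Sort}_K$ sorts every list of length $n$ that has $\#\pi\le m_\pi$ for all $\pi\in\Pi$ with at most $n\log b^*+O(n)$ comparisons, in time $O(n+n\log b^*)$.*
2. *The number $M$ of permutations of length $n$ within these budgets satisfies $\log^+M=n\log b^*+O(n)$.*

*Proof.* For (1), suppose first that $b^*\ge n/2$. Every list has grain $n$, so Lemma 9 applies.

Otherwise, $b=2b^*$ violates condition (2) in both directions. For each $d$, choose $\pi_d\in\Pi$ with

$$m_{\pi_d}<n^{r_d}(2b^*)^{|\pi_d|-r_d},\qquad r_d=r_d(\pi_d).$$

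Consider the term for $d$ in Lemma 4, with $t\ge2b^*$.

- If $r_d<|\pi_d|$, the term is at most $n(2b^*/t)^{(|\pi_d|-r_d)/r_d}\le n(2b^*/t)^{1/K}$.
- If $r_d=|\pi_d|$, then $\pi_d$ is monotone and $m_{\pi_d}<n^{|\pi_d|}$. By assumption, the term is at most $n/\log^4n$.

Therefore $h_\ell(t)\le4qn\bigl((2b^*/t)^{1/K}+1/\log^4n\bigr)$. For large $n$, the list has grain $2(4q)^Kb^*$, and Lemma 9 applies.

For part (2), counting the leaves of the decision tree in part (1) gives the upper bound. For the lower bound, put $b=\lfloor b^*/(2k)^k\rfloor$. If $b=0$, there is nothing to prove. Otherwise, take the family of Lemma 5 in a direction $d$ that witnesses $b^*$.

If $r=r_d(\pi)<|\pi|$, its members have $\#\pi\le n^r(b^*)^{|\pi|-r}\le m_\pi$. If $r=|\pi|$, they have $\#\pi\le n^{|\pi|}\le m_\pi$. Hence $M\ge(b/e^2)^n$. ∎

**Corollary 3 (Optimal cost).** *Let $\theta$ be order-invariant and not blind, and let $\Lambda=\sum_{\pi\in\Pi(\theta)}\theta(\pi)$. Suppose that $m\le(n/\log^4n)^{|\pi|}$ or $m\ge\Lambda n^{|\pi|}$ for each monotone $\pi\in\Pi(\theta)$. Define $b^*$ using $\Pi(\theta)$ and $m_\pi=m$. If there are lists of length $n$ with $\Psi_\theta\le m$, the optimal worst-case number of comparisons on them is $n\log b^*+O_\theta(n)$. The algorithm of Theorem 2 attains this bound.*

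*Proof.* By (1), these lists obey the budgets $m_\pi=m$. They also include all permutations that obey the budgets $m_\pi=m/\Lambda$. Theorem 2 applies to both sets of budgets.

Suppose that $b$ satisfies the inequalities in (2) for $m$. Then $b/\Lambda$ satisfies them for $m/\Lambda$. This is immediate when $r_d(\pi)<|\pi|$, and it follows from the assumption on $m$ when $r_d(\pi)=|\pi|$. So the two values of $b^*$ differ by a factor of at most $\Lambda$. ∎

### 3.5 Inhabitation

Theorem 1 does not by itself give a typable program. In LRT, the potential $\mathsf{ite}(\psi,1,0)$ can be spent only where the context implies $\psi$. A program must discover occurrences before it can use their potential, and the discovery has to be paid for.

We work in the core calculus of [13, §3]. As in the insertion sort example there, the context provides

$$(>)\ ::\ a{:}\mathsf{nat}\to b{:}\mathsf{nat}\to\{\mathsf{bool}\mid\nu=(a>b)\},$$

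where $\nu$ now denotes the value variable of LRT. Every comparison is wrapped in $\mathsf{tick}(1,\cdot)$, and there are no other ticks.

**Theorem 4 (Inhabitation).** *Let $\theta$ be order-invariant and not blind. For some constant $C$, there is a term that sorts every list and has type*

$$\mathsf{NatList}^{(C,\ k\theta_2,\ \dots,\ k\theta_k)}\to\mathsf{NatList}^{(0,\dots,0)}.$$

*Proof.* Fix $\pi\in\Pi(\theta)$ of length $j$. The term first builds two lists, without making comparisons. The *fuel* has $Cn$ cells, each with one unit of potential. The *wallet* holds all subsequences of length $j$, and each of them carries $j$ units if it is an occurrence of $\pi$.

The term then executes commands issued by a *strategy*, which is a computable function of $n$ and the history of the run:

- $\mathsf{compare}(i,i')$ spends one fuel cell and records whether $a_i>a_{i'}$.
- $\mathsf{rotate}$ moves the first tuple of the wallet to its end.
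- $\mathsf{cash}$ removes the first tuple, spends $j-1$ cells to verify that it is an occurrence of $\pi$, and converts its potential into $j$ cells.
- $\mathsf{done}(\sigma)$ returns the input rearranged by $\sigma$.

If a command cannot be carried out, the term returns $\mathsf{Nil}$. Appendix A shows that this term has the stated type for every strategy. It remains to give a strategy that sorts and never runs out of fuel.

Apply Theorem 1 to the annotation that counts $\pi$, and let $\mathrm{cost}(\tau)$ be the number of comparisons that the resulting algorithm makes on a permutation $\tau$. Let $\tau_i$ be the pattern of the first $i$ input elements, with ties ranked by position. Let $m_i$ be the number of occurrences of $\pi$ among these elements. The algorithm behaves on this prefix as it does on $\tau_i$, so $\mathrm{cost}(\tau_i)\le m_i+C_0i$ for some integer constant $C_0$.

For $\sigma\in S_n$, write $\sigma|_i$ for the pattern of its first $i$ entries, and put

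$$P(\sigma)=\frac1n\sum_{i=1}^n\frac{i!}{n!}\,2^{-\mathrm{cost}(\sigma|_i)}.$$

Each $\tau\in S_i$ has $n!/i!$ extensions to $S_n$. So $P(\tau)\ge2^{-\mathrm{cost}(\tau)}/n$, and Kraft's inequality shows that the total weight is at most 1.

In round $i$, the strategy inserts $a_i$ as in Lemma 6. It then compares $a_i$ with its predecessor in the sorted prefix, if there is one, to detect a tie. It now knows every occurrence of $\pi$ that ends at position $i$. The order of the wallet is determined by $n$ and the history, so the strategy can rotate each such occurrence to the front and cash it. After round $n$ it issues $\mathsf{done}$.

The first $i$ rounds issue at most

$$\mathrm{cost}(\tau_i)+\log n+3i\le m_i+(C_0+4)n$$

$\mathsf{compare}$ commands. They also issue $m_i$ $\mathsf{cash}$ commands, each of which gains one cell. Take $C=C_0+4+j$. By induction, every round starts with at least $jn$ cells. It spends at most $n$ of them on $\mathsf{compare}$, which leaves the $j-1$ cells needed to begin cashing. So no command fails. ∎

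By Theorem 1(1), the hypothesis that $\theta$ is not blind cannot be dropped in any sound type system.

## 4 Evaluation

We evaluate the results by working out some annotations and by identifying where the formula stops applying. We have not implemented the algorithms.

### 4.1 Example Annotations

Table 1 lists charged patterns and a block length $b$. In each row, the optimal cost at potential $m$ is $n\log b+O(n)$, once $b$ is clipped to $[1,n]$. Rows 1 and 2 follow from Theorem 1 and the remark after it. The other rows follow from Corollary 3.

| No. | Charged patterns | Block length $b$ | Linear cost up to |
|---|---|---|---|
| 1 | $21$ | $m/n$ | $m=O(n)$ |
| 2 | one pattern of length $j$ | $(m/n)^{1/(j-1)}$ | $m=O(n)$ |
| 3 | $132,\ 231$ | $m/n^2$ | $m=O(n^2)$ |
| 4 | $2143,\ 3412$ | $\sqrt m/n$ | $m=O(n^2)$ |
| 5 | $21543,\ 4312$ | $\max\{(m/n^2)^{1/3},\ \min\{m/n^3,\ (m/n)^{1/4}\}\}$ | $m=O(n^2)$ |

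*Table 1. Optimal costs for five order-invariant annotations with unit weights.*

Row 1 is the annotation of [13]. Insertion sort spends $\Theta(n+m)$ comparisons there, while $n\log(1+m/n)+O(n)$ suffice [3]. Row 5 shows that the extremal direction can depend on the budget. It changes from $\oplus$ to $\ominus$ at $m=n^{7/2}$, and the binding pattern changes again at $m=n^{11/3}$.

### 4.2 Discussion and Limitations

Some restriction on monotone patterns is necessary in Theorem 2. Give both $12$ and $3412$ the budget $n^2/\log n$. Both directions fail in (2), so $b^*=1$.

Now put $s=\lfloor n/\sqrt{\log n}\rfloor$. Take a $\oplus$-block permutation of length $s$ with blocks of length $\lfloor n^{1/4}\rfloor$, and precede it by $n-s$ larger elements in decreasing order. The result has at most $s^2$ occurrences of $12$ and $O(n^{7/4})$ occurrences of $3412$. There are $2^{\Omega(n\sqrt{\log n})}$ such permutations, whereas the formula would give $2^{O(n)}$. We do not determine the optimal cost inside the windows. Theorems 1 and 4 are unaffected by them.

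The constants in our $O(n)$ terms involve the Marcus–Tardos constant, and we have not optimized them. The term in Theorem 4 does superpolynomial work that its cost model does not count. It is typed in the declarative calculus, and its functional correctness is proved outside the type system. We do not know whether the factor $k$ can be removed, or whether a typable term exists when every evaluation step is charged.

## 5 Related Work

Potential on the tuples of a list goes back to Hoffmann and Hofmann [9]. ReSyn [14] introduced value-dependent linear potential for synthesis, and LRT [13] extended value dependence to tuples. These works check or search for programs against a given bound. They do not classify the bounds that can be met. Pham and Hoffmann [17] show that the functions typable in univariate polynomial amortized analysis are exactly the polynomial-time functions. We borrow their device of a list of potential-carrying cells that drives a simulation. In Theorem 4 this list cannot be filled in advance, because the available potential depends on comparisons that have not yet been made.

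Sorting in $O(n+n\log(1+m/n))$ time for $m$ inversions is due to Guibas, McCreight, Plass, and Roberts [8]. Elmasry and Fredman [3] obtained leading constant 1 for the comparisons. Opler [16] sorts pattern-avoiding lists in linear time. We take from his work the architecture of Lemma 9 and the idea of cutting a merge into rows that meet a fixed number of columns. His algorithm needs no bound on the pattern length and has optimal dependence on the pattern, which we do not claim. Dürr, Merino, Węgrzycki, and Yingchareonthawornchai [2] achieve his bound with an online binary search tree.

Van der Hoog, Rotenberg, and Rutschmann [18] show that the unified-bound dictionary [1] yields Opler's bound and many other adaptive bounds, up to constant factors. We expect that combining their analysis with [5] would give row 2 of Table 1 up to a constant factor. To our knowledge, the optimal leading constant in proportional time was not known for patterns of length at least 3.

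On the combinatorial side, the closest work is that of Fishelson and Gunby [5]. They prove that $2^{O(n)}\max(1,m/n)^{n/(j-1)}$ permutations have at most $m$ occurrences of one pattern of length $j$, and that this is sharp. With Fredman's theorem [6], their result already gives the comparison count in row 2, but without an efficient algorithm. Lemma 1 is a variant of their sampling argument. The code in Lemma 7 follows their use of Klazar's contraction method [12].

Applied to each charged pattern separately, the bound of [5] gives $\frac12n\log n+O(n)$ in row 3 at $m=n^2$, where the true cost is $O(n)$. Lemma 3 supplies the missing interaction between patterns. Kenyon, Král', Radin, and Winkler [11] study simultaneous constraints on pattern densities through the entropy of permutons. Their method concerns families of $n!\,2^{-O(n)}$ permutations, which corresponds to $b^*=\Theta(n)$ here.

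## A Typing the Term of Theorem 4

Rule names refer to [13]. We elide the let-bindings needed for a-normal form.

Sharing and subtyping act pointwise on list annotations. When (T-MatD) matches a $\mathsf{NatList}^\eta$ against $\mathsf{Cons}(y,t)$, it releases $\eta_1(y)$ units of free potential. It gives $t$ the annotation with components $\vec x\mapsto\eta_i(\vec x)+\eta_{i+1}(y,\vec x)$, where $\eta_{k+1}=0$.

Each recursive function below receives all its potential in one tuple argument. Its free variables carry no potential, so the self-sharing premise of (T-Fix) holds. No polymorphic recursion is needed.

**Types.** Let $\psi(\vec y)$ be the formula $y_{\pi^{-1}(1)}<\dots<y_{\pi^{-1}(j)}$, and let $\varphi(\vec y)=\mathsf{ite}(\psi(\vec y),j,0)$. Let $L(T)$ be the list datatype with content type $T$, annotation $0$ of sort $\mathbb N$, zero extraction, and identity shift. Its potential is the sum of the potentials of its elements. Define

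$$\mathsf{Fuel}=L(\mathsf{unit}^1),\qquad\mathsf{Wallet}=L\bigl((\mathsf{nat}^j)^{\varphi(\nu)}\bigr).$$

Since $k\theta_j\ge\varphi$, subtyping and sharing split the input into three copies. One has no potential, one has only the unary component $C$, and one has only the $j$-ary component $\varphi$.

**Building the fuel.** Traverse the second copy. Each match releases $C$ units and leaves the annotation of the tail unchanged. These units pay for $C$ fuel cells.

**Building the wallet.** For $0\le i<j$ and variables $\vec x=x_1,\dots,x_i$, let $\eta^{\vec x}$ be the annotation whose only nonzero component is $\vec y\mapsto\varphi(\vec x,\vec y)$, of arity $j-i$. For $i=j-1,\dots,0$, define

$$\mathsf{collect}_i::x_1{:}\mathsf{nat}\to\dots\to x_i{:}\mathsf{nat}\to\mathsf{NatList}^{\eta^{\vec x}}\times\mathsf{Wallet}\to\mathsf{Wallet}.$$

The function $\mathsf{collect}_i\,\vec x$ is a fixpoint $f$ with $f(\mathsf{Nil},u)=u$ and

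$$f(\mathsf{Cons}(y,t),u)=\begin{cases}f\bigl(t,\ \mathsf{collect}_{i+1}\,\vec x\,y\,(t,u)\bigr)&\text{if }i<j-1,\\ f\bigl(t,\ \mathsf{Cons}((\vec x,y),u)\bigr)&\text{if }i=j-1.\end{cases}$$

In the first case, $t$ has annotation $\eta^{\vec x}+\eta^{\vec x,y}$. The rule (Share-Dtype) divides it between the two calls.

In the second case, $t$ keeps the annotation $\eta^{\vec x}$, and the match releases $\varphi(\vec x,y)$ units. The rules (T-SimpAtom) and (S-Relax) give the tuple the type $\{\mathsf{nat}^j\mid\nu=(\vec x,y)\}^{\varphi(\vec x,y)}$. By (Sub-Pot), this is a subtype of the content type of $\mathsf{Wallet}$.

The wallet is obtained by applying $\mathsf{collect}_0$ to the third copy and $\mathsf{Nil}$.

**The command loop.** The calculus has inductive datatypes and general recursion. Every computable strategy is therefore definable without ticks, on potential-free encodings of numbers, histories, and commands. The loop takes a tuple consisting of the potential-free input, the history, the fuel, and the wallet.

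- For $\mathsf{compare}$, matching on the fuel binds a variable of type $\mathsf{unit}^1$. The rule (S-Transfer) frees this unit, and (T-Tick-P) spends it.
- For $\mathsf{rotate}$, use append at type $L(T)\times L(T)\to L(T)$. It uses each element once and so needs no further potential.
- For $\mathsf{cash}$, match on the wallet to obtain $\vec y$ with potential $\varphi(\vec y)$. Test the $j-1$ inequalities of $\psi$ in nested conditionals, paying for each as for $\mathsf{compare}$. In the branch where all tests succeed, the path constraints imply $\psi(\vec y)$, and hence $\varphi(\vec y)=j$. The rule (S-Transfer) frees these $j$ units, and (S-Relax) attaches them to $j$ new fuel cells.
- For $\mathsf{done}$, and in every failing branch, the result is built from the potential-free input or is $\mathsf{Nil}$. It requires no potential.

Each recursive call receives a tuple of the original argument type. This completes the derivation. ∎
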